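# The Price of Latent Nodes in Learning Preferential Attachment Graphs From Bounded Signals

Claude

*Autonomous unpublished manuscript*

***Abstract*—**A linear diffusion with Laplacian weights runs over a Bollobás-Riordan graph with $N$ nodes, and the subgraph of the probed nodes must be recovered from their signals. For Gaussian inputs, Cirillo, Matta, and Sayed showed that slightly more than $N\log N$ samples suffice, whatever the probed fraction. We ask whether hiding nodes can change the *order* of the sample complexity, and show that it can when the inputs are bounded. Suppose that the input law puts mass of order $w^\alpha$ within distance $w$ of its endpoints, with $0<\alpha<2$. If all nodes are probed, the sample complexity is $N^{\alpha/2+o(1)}$. If a fixed fraction of them, however small, is hidden at random, it is $N^{(2+\alpha)/4}$, with no logarithmic factor: above this scale a polynomial-time estimator succeeds, and below it every estimator fails with probability tending to one. For uniform inputs the two exponents are $1/2$ and $3/4$. We also determine the exponent for intermediate numbers of latent nodes. It starts to rise when about $\sqrt N$ nodes are hidden.

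***Index Terms*—**Graph learning, partial observability, preferential attachment, bounded noise, sample complexity.

## I. INTRODUCTION

This work concerns the number of samples needed to learn a network from a diffusion process that is observed only at some of its nodes. The latent nodes keep influencing the probed ones, and this raises two issues. One is whether the probed subgraph can still be identified. The other, which we study here, is how many additional samples the latent nodes cost.

For vector autoregressive (VAR) models, the first issue has been examined over Erdős-Rényi graphs in [2], [3], and over preferential attachment graphs by Cirillo, Matta, and Sayed [1]. Chen, Wang, and Shen [4] observed that, for symmetric combination matrices, a difference of two lagged covariances removes the bias due to the latent nodes. These identifiability results use only second moments of the inputs. In contrast, the sample complexity results in [1], [3], like those in [5], [6], assume Gaussian inputs. Over Bollobás-Riordan graphs, the bound in [1] is essentially $N\log N$. It comes from the squared maximal degree, and its order does not depend on the probed fraction. Non-Gaussian inputs are exploited in [7], but for identifiability.

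Bounded noise is known to permit faster estimation. A location parameter can be estimated at rate $T^{-1/\alpha}$ from $T$ samples if the noise has mass of order $w^\alpha$ near an endpoint and $\alpha<2$ [8]. For *fully observed* linear systems with uniform noise, set membership estimation has error $\tilde O(N^{3.5}/T)$ [9]. The order $1/T$ is optimal, and least squares does not attain it [10]. These results do not cover latent nodes, nor records shorter than the network size.

We show that, with bounded inputs, preferential attachment graphs can be learned from far fewer samples than nodes, and that latent nodes carry a polynomial price. First, we construct an estimator that recovers any probed subgraph from slightly more than $N^{(2+\alpha)/4}$ samples (Theorem 1). Second, we prove a converse for all estimators, which matches this bound when a fixed fraction of the nodes is hidden at random (Theorem 2). Third, we attain the exponent of the converse for smaller latent sets, down to full observability (Theorem 3). To our knowledge, neither sublinear sample complexity nor a separation between full and partial observability was known for this model.

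*Notation.* We write $[n]=\{1,\dots,n\}$, $t_+=\max\{t,0\}$, $e_k$ for the $k$-th coordinate vector, and $\mathbb I(\cdot)$ for an indicator. The symbol $|\cdot|$ denotes the Euclidean norm or the cardinality, $\|\cdot\|_p$ the $L^p$ norm of a random variable, and $\|\cdot\|_{\text{max-off}}$ the largest off-diagonal modulus of a matrix. The total variation distance is $d_{\rm TV}$. Positive constants $c,C,C_p$ may change from line to line. They depend on the fixed model parameters (and on $p$), but not on $N$. "With high probability" (w.h.p.) refers to $N\to\infty$.

## II. GRAPH LEARNING WITH BOUNDED INPUTS

### A. Bollobás-Riordan Graph and Laplacian Matrix

Fix an integer $\eta\ge1$. The multigraph $\mathcal M(1)$ is one node with $\eta$ loops. To obtain $\mathcal M(n)$, node $n$ arrives and places $\eta$ edges, one at a time [12]. When $t$ edges are present, the next one joins $n$ to $k\le n$ with probability

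$$\frac{\tilde d_k+\mathbb I(k=n)}{2t+1},\tag{1}$$

where $\tilde d_k$ is the current degree of $k$, with loops counted twice. Deleting loops and repeated edges from $\mathcal M(N)$ gives the simple graph $\mathcal G$, with adjacency matrix $G=[g_{k\ell}]$, degrees $d_k$, and maximal degree $\mu_{\mathcal G}$. By construction, any $u$ nodes span at most $\eta u$ edges. We use the following known fact [13, Th. 8.14], [1, Lemma 2]: the maximal degrees of $\mathcal M(N)$ and of $\mathcal G$, divided by $\sqrt N$, converge in probability to the same random variable $\mu\in(0,\infty)$.

For fixed $0<\rho<1$ and $0<\lambda\le1$, the Laplacian combination matrix $A$ has entries

$$a_{k\ell}=a\,g_{k\ell}\ \ (k\ne\ell),\qquad a_{kk}=\rho-a\,d_k,\qquad a\triangleq\frac{\rho\lambda}{1+\mu_{\mathcal G}}.\tag{2}$$

It is symmetric and nonnegative, with row sums $\rho$. Moreover,

$$\sqrt N\,a\xrightarrow{\rm p}\gamma\triangleq\rho\lambda/\mu\in(0,\infty),\tag{3}$$

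where $\gamma$ is the identifiability gap of [1].

### B. Diffusion Model

The signals are the stationary solution of

$$y_i=Ay_{i-1}+x_i,\qquad\text{that is,}\qquad y_i=\sum_{s\ge0}A^sx_{i-s}.\tag{4}$$

**Assumption 1 (Bounded Inputs):** The inputs $x_{k,i}$ are i.i.d., independent of the graph, with unit variance and known density

$$f(x)=(b^2-x^2)^{\alpha-1}h(x),\qquad |x|<b,\tag{5}$$

where $0<\alpha<2$, and $h$ is even, positive, and twice continuously differentiable on $[-b,b]$.

Assumption 1 is in force throughout. It implies $|y_{k,i}|\le B\triangleq b/(1-\rho)$ and

$$c\,w^\alpha\le\pi_w\triangleq\mathbb P[|x_{k,i}|>b-w]\le C\,w^\alpha,\qquad 0<w\le b.\tag{6}$$

### C. Partial Observability

The learner observes $y_{k,i}$ for $i\in[T]$ and for $k$ in a probed set $\mathcal S$, and must output the induced subgraph $\mathcal G_{\mathcal S}$. The pair $(\mathcal G,\mathcal S)$ is always independent of the inputs. To measure the effect of the latent nodes we use the following family of regimes.

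**Assumption 2 (Random Latent Set):** Fix $\xi\in(0,1)$ and $\beta\in[0,\infty]$. Each node is latent with probability $(1-\xi)N^{-\beta}$, independently of everything else.

For $\beta=0$ a fraction $\xi$ of the nodes is probed, as in [1], while $\beta=\infty$ means full observability. The number of latent neighbors of a hub is at most of order $D_N$, where

$$D_N\triangleq N^{(1/2-\beta)_+}.\tag{7}$$

The sample complexity will turn out to be $N^{\alpha/2}D_N^{1-\alpha/2}=N^{\tau}$, with

$$\tau=\tau(\alpha,\beta)\triangleq\frac\alpha2+\Big(1-\frac\alpha2\Big)\Big(\frac12-\beta\Big)_+.\tag{8}$$

## III. DEAD-ZONE ESTIMATORS

The estimators divide the record into a bounded number of *blocks*, separated by $K\triangleq\lceil\log^2N\rceil$ discarded samples. A block of length $m$ consists of $m+3$ consecutive samples, relabeled $y_{-2},\dots,y_m$.

### A. Dead-Zone Correlator

Let $z_i\triangleq y_i-y_{i-2}$. The covariance of $y_i$ is $R_0=\sum_{s\ge0}A^{2s}$, so that

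$$\mathbb E[y_iz_i^\top\mid A]=R_0-A^2R_0=I,\qquad \mathbb E[y_iz_{i-1}^\top\mid A]=A.\tag{9}$$

This is the identity behind the linear estimator of [4]. We combine it with a nonlinearity that ignores all residuals except those near or beyond $\pm b$:

$$\psi_w(r)\triangleq\operatorname{sgn}(r)\,(|r|-b+w)_+.$$

Given $k\in\mathcal S$ and a predictor $\theta\in\mathbb R^N$ supported on $\mathcal S$, the residual is

$$r_{k,i}(\theta)\triangleq y_{k,i}-\theta^\top y_{i-1}=x_{k,i}+\Delta^\top y_{i-1},\qquad\Delta\triangleq Ae_k-\theta.\tag{10}$$

For $\ell\in\mathcal S\setminus\{k\}$ we estimate $\Delta_\ell$ by

$$\widehat\Delta_{k\ell}(\theta,w)\triangleq\frac1{m\pi_w}\sum_{i=1}^m\psi_w\big(r_{k,i}(\theta)\big)\,z_{\ell,i-1}.\tag{11}$$

**Lemma 1 (Accuracy of the Correlator):** Let $A$ be the matrix (2) of any fixed graph. Suppose that $|\Delta|\le w\le b/2$ and $mw^\alpha\ge1$, and that $|\Delta_j|\le\bar a$ for all $j\ne k$, where $\bar a\ge a$. Then, for every $p\ge2$,

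$$\big|\mathbb E\widehat\Delta_{k\ell}-\Delta_\ell\big|\le C\,\bar a\,\frac{|\Delta|}{w},\qquad \big\|\widehat\Delta_{k\ell}-\mathbb E\widehat\Delta_{k\ell}\big\|_p\le C_p\frac{w^{1-\alpha/2}}{\sqrt m}.\tag{12}$$

*Proof:* See Appendix C. ∎

A narrower window $w$ reduces the fluctuations, but the window must remain wider than $|\Delta|$, which includes the contribution of all latent neighbors.

### B. Two-Stage Estimator

Write $T=\omega_NN^{(2+\alpha)/4}$ and let $\omega=\min\{\omega_N,\log N\}$. Take two blocks of length $m=\lfloor\omega N^{(2+\alpha)/4}/3\rfloor$. From the first block compute, for each $k\in\mathcal S$,

$$\hat a_{kk}=\frac1m\sum_{i=1}^my_{k,i}z_{k,i-1},\qquad \hat s_k=\max\{\rho-\hat a_{kk},N^{-\alpha/8}\},\qquad w_k=\frac{\sqrt{\omega\hat s_k}}{N^{1/4}}.\tag{13}$$

By (2), $\hat s_k$ is a proxy for the degree of $k$. For each probed pair, call $k$ the endpoint with the smaller proxy, breaking ties by label, and call $\ell$ the other one. From the second block compute

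$$\hat a_{k\ell}=\hat a_{\ell k}=\widehat\Delta_{k\ell}(\hat a_{kk}e_k,\,w_k).\tag{14}$$

The pair is declared connected if $\sqrt N\,\hat a_{k\ell}>\omega^{-\alpha/8}$.

### C. Peeling Estimator

When few nodes are latent, one can do better by subtracting from each residual the neighbors already found. The next procedure combines a set membership test, as in [9], with the pruning of low-degree nodes used to reconstruct degenerate graphs in [14]. Given $\epsilon>0$, set $\delta=\min\{\epsilon,1/2\}/10$ and

$$m=\lceil N^{\tau+9\delta}\rceil,\qquad\sigma=N^{2\delta}\sqrt{D_N/N},\qquad w=N^\delta\sigma,\qquad\bar a=\frac{\log N}{\sqrt N}.\tag{15}$$

The set $\mathcal U$ of *unresolved* nodes is initially $\mathcal S$. There are $\lceil2/\delta\rceil$ rounds, each using a new block of length $m$. A round processes every $k\in\mathcal U$ as follows.

1. Let $\mathcal K_k$ be the set of resolved nodes already declared adjacent to $k$. The *candidates* for $k$ are the vectors $\theta=(\rho-a'd')e_k+a'\sum_{j\in\mathcal K_k}e_j$, with $d'\in\{0,\dots,N-1\}$, $a'\in\{\rho\lambda/n:n\in[N]\}$, and $a'\le\bar a$.
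2. A candidate is *accepted* if $|r_{k,i}(\theta)|\le b+\sigma$ for all $i\in[m]$.
3. If some candidate is accepted, take the first such $\theta$. Declare $\ell\in\mathcal U\setminus\{k\}$ adjacent to $k$ if $\sqrt N\,\widehat\Delta_{k\ell}(\theta,w)>1/\log N$, and nonadjacent otherwise. Node $k$ then leaves $\mathcal U$ at the end of the round.

Conflicting declarations are settled arbitrarily, and pairs that are never examined are declared disconnected. Both estimators use polynomially many arithmetic operations, and neither needs the arrival order of the nodes.

## IV. SAMPLE COMPLEXITY UNDER FULL AND PARTIAL OBSERVABILITY

We start with achievability for an arbitrary probed set, which may depend on the graph.

**Theorem 1 (Sublinear Sample Complexity):** Let $T_N=\omega_NN^{(2+\alpha)/4}$, where $\omega_N\to\infty$ arbitrarily slowly. For any sequence of probed sets, the two-stage estimator satisfies

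$$\big\|\sqrt N\,\widehat A_{\mathcal S}-\gamma\,G_{\mathcal S}\big\|_{\text{max-off}}\xrightarrow{\rm p}0,\qquad \lim_{N\to\infty}\mathbb P\big[\widehat{\mathcal G}_{\mathcal S}=\mathcal G_{\mathcal S}\big]=1.\tag{16}$$

*Proof:* See Appendix D. ∎

Thus the random gap $\gamma$ of [1] is already visible in a record of sublinear length. The next theorem shows that the length cannot be reduced. It covers randomized estimators that know all model parameters and the arrival order.

**Theorem 2 (Strong Converse):** Under Assumption 2, if $T_N=o(N^{\tau(\alpha,\beta)})$, then every estimator satisfies

$$\lim_{N\to\infty}\mathbb P\big[\widehat{\mathcal G}_{\mathcal S}=\mathcal G_{\mathcal S}\big]=0.\tag{17}$$

*Proof:* See Appendix F. ∎

Since $\tau(\alpha,0)=(2+\alpha)/4$, Theorems 1 and 2 give the exact order of the sample complexity for every fixed probed fraction $\xi\in(0,1)$. In the remaining regimes we obtain the exact exponent.

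**Theorem 3 (Few Latent Nodes):** Under Assumption 2, for every $\beta\in[0,\infty]$ and $\epsilon>0$, the peeling estimator recovers $\mathcal G_{\mathcal S}$ w.h.p. from $T_N\ge N^{\tau(\alpha,\beta)+\epsilon}$ samples.

*Proof:* See Appendix G. ∎

In particular, the whole graph can be learned from $N^{\alpha/2+\epsilon}$ fully observed samples. Hiding one percent of the nodes multiplies the requirement by $N^{(2-\alpha)/4+o(1)}$, although fewer edges are then sought.

The following heuristic explains (8). A node with $D$ latent neighbors receives from them a nearly Gaussian disturbance of size $w=a\sqrt D$. This hardly changes the variance of its input, but it blurs the endpoints of $f$ over a width $w$. The blurred density has Fisher information of order $w^{\alpha-2}$; see [11] for the role of such smoothed information in location estimation. An edge of weight $a$ should therefore be detectable when $Ta^2w^{\alpha-2}\gg1$, that is, when $T\gg a^{-\alpha}D^{1-\alpha/2}$. The hardest edges join two hubs, for which $D\approx D_N$. Few pairs are this hard, which is why Theorem 1 needs no logarithmic factor.

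This is not a proof, because the latent signals have memory, receive feedback from the hub, and affect other probed nodes. Appendix E handles these effects through an exact change of variables on the whole trajectory.

Since the hard edges are few, tolerating some errors reduces the cost.

**Corollary 1 (Approximate Recovery):** Take any sequence of probed sets, and regard $\beta\in[0,1/2]$ only as a tuning parameter. With $T_N\ge N^{\tau(\alpha,\beta)+\epsilon}$, the peeling estimator stopped after one round misclassifies at most $N^{2\beta-\delta}$ pairs w.h.p.

*Proof:* See Appendix G. ∎

## V. ILLUSTRATIVE EXAMPLES

The table gives the optimal exponent (8) for some input laws, each scaled to unit variance.

| Input law | $\alpha$ | $O(\sqrt N)$ latent nodes | Order $N^{3/4}$ latent nodes | Fixed latent fraction |
|---|---|---|---|---|
| Arcsine | $1/2$ | $1/4$ | $7/16$ | $5/8$ |
| Uniform or truncated Gaussian | $1$ | $1/2$ | $5/8$ | $3/4$ |
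| Semicircle | $3/2$ | $3/4$ | $13/16$ | $7/8$ |

As $\alpha\uparrow2$, all exponents approach the exponent $1$ of the Gaussian bound in [1], and the price of the latent nodes disappears. A Gaussian law truncated symmetrically at any fixed level has $\alpha=1$, although the constants deteriorate as the level grows.

For uniform inputs and any probed set, Corollary 1 gives $o(N)$ errors from $N^{1/2+\epsilon}$ samples. More generally, it gives at most $N^{3-4t+o(1)}$ errors from $N^t$ samples when $1/2<t\le3/4$.

## VI. CONCLUSION

We determined the sample exponent for learning a Bollobás-Riordan graph from a Laplacian diffusion with inputs of the form (5). It depends on the edge weight, on the input density near its endpoints, and on the number of latent neighbors of the hubs. The last dependence makes partial observability polynomially more expensive than full observability.

Several questions remain. Our estimators use the input law, in particular its endpoint $b$, and adaptive versions would be useful. For $\beta>0$ we have not identified the factor hidden in $N^{o(1)}$, and we have not proved a converse to Corollary 1. Discrete inputs are also left open, since the converse relies on moving the latent inputs continuously.

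## APPENDICES

Appendices A and B collect the properties of the signals and of the graph that we need. Appendices C and D prove Lemma 1 and Theorem 1. Appendix E contains the main step of the converse, which is completed in Appendix F. Appendix G analyzes the peeling estimator.

## APPENDIX A: USEFUL RESULTS ON THE SIGNALS

Let $V=-\log f$. From (5), for $|x|<b$,

$$f(x)\le C(b-|x|)^{\alpha-1},\qquad |V'(x)|^2+|V''(x)|\le C(b-|x|)^{-2}.\tag{18}$$

**Lemma 2 (Shifts and Forgetting):** For every real $t$,

$$\int\big(\sqrt{f(x)}-\sqrt{f(x-t)}\big)^2dx\le C|t|^\alpha.\tag{19}$$

Moreover, if recursion (4) is started at time $0$ from two points of $[-B,B]^N$, the two laws of $(y_i)_{i\ge K}$ are within total variation distance $CN\rho^{\alpha K/2}=o(1)$.

*Proof:* We may assume $|t|\le b/4$. The region $|x|>b-2|t|$ contributes at most $2\pi_{3|t|}$ to (19). Elsewhere, (18) and the mean value theorem bound the integrand by $Ct^2(b-|x|)^{\alpha-3}$. Its integral is at most $C|t|^\alpha$ because $\alpha<2$.

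Next, drive the two recursions by the same inputs up to time $K-1$. The conditional laws of $y_K$ are then products of translates of $f$, and the translations differ by at most $2B\rho^K$ in each coordinate. By (19), each coordinate contributes at most $C\rho^{\alpha K/2}$ to the total variation distance. The Markov property completes the proof. ∎

Consequently, given the graph and up to an $o(1)$ error in probability, the blocks of Sec. III may be treated as independent stationary records. Likewise, a stationary record of length $T$ may be replaced by the last $T$ samples of a record of length $T+K$ started from $y_0=0$.

We also use three moment inequalities, for a fixed graph and $p\ge2$. First, the inputs are bounded and independent, so $\|u^\top x_i\|_p\le C_p|u|$. Since $|A^su|\le\rho^s|u|$, it follows that

$$\|u^\top y_0\|_p\le C_p|u|,\qquad\|u^\top(y_0-y_0^{(s)})\|_p\le C_p\rho^s|u|,\tag{20}$$

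where the superscript $(s)$ means that $x_{-s}$ is replaced by an independent copy. Second, for a bounded stationary sequence $F_i=F(x_i,x_{i-1},\dots)$, Wu's inequality [16] states that

$$\Big\|\sum_{i=1}^m(F_i-\mathbb EF_i)\Big\|_p\le C_p\sqrt m\sum_{s\ge0}\|F_0-F_0^{(s)}\|_p.\tag{21}$$

Third, for martingale differences $\zeta_i$ with respect to a filtration $\mathcal F_i$, the Burkholder-Rosenthal inequality [17] states that

$$\Big\|\sum_i\zeta_i\Big\|_p\le C_p\Big\|\sum_i\mathbb E[\zeta_i^2\mid\mathcal F_{i-1}]\Big\|_{p/2}^{1/2}+C_p\Big(\sum_i\mathbb E|\zeta_i|^p\Big)^{1/p}.\tag{22}$$

Below, $\mathcal F_i$ is generated by the inputs up to time $i$.

## APPENDIX B: USEFUL RESULTS ON THE GRAPH

**Lemma 3 (Degrees):** For all $k\le N$ we have $\mathbb E\,d_k^3\le C(N/k)^{3/2}$. For fixed $k$ and $\varepsilon>0$, there is $c>0$ such that, for large $N$, the degree of $k$ in $\mathcal M(N)$ is at least $c\sqrt N$ with probability at least $1-\varepsilon$.

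*Proof:* We use the standard urn martingales. For $t\ge\eta k$, let $X_t$ be the multigraph degree of $k$ when $t$ edges are present. Then $1\le X_{\eta k}\le2\eta$, and $X_t$ increases by one with probability $X_t/(2t+1)$. In conditional expectation, one step multiplies $X_t(X_t+1)(X_t+2)$ by $1+3/(2t+1)$. This gives the first claim.

If $X_t\ge2$, one step likewise multiplies $1/(X_t-1)$ by $1-1/(2t+1)$. Hence

$$\mathbb E\big[(X_t-1)^{-1};\,X_{t_0}\ge2\big]\le C\sqrt{t_0/t},\qquad t\ge t_0.$$

Since $\sum_t1/(2t+1)=\infty$, we have $\mathbb P[X_{t_0}\ge2]\to1$ as $t_0\to\infty$. Markov's inequality gives the second claim. ∎

Fix $n$ and $k\le n$. For a neighbor $j$ of $k$, let $\mathcal B_j$ consist of $j$ and of its neighbors other than $k$. A *screen* for $k$ is a set $\mathcal J$ of latent neighbors of $k$ such that the sets $\mathcal B_j$, $j\in\mathcal J$, are pairwise disjoint, do not meet $[n]$, and have at most $\eta$ elements each.

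**Lemma 4 (Hubs Have Large Screens):** Let Assumption 2 hold with $\beta<1/2$. For fixed $n$ and $\varepsilon>0$, there is $c>0$ such that, for large $N$, with probability at least $1-\varepsilon$ every $k\le n$ has a screen of size at least $cD_N$.

*Proof:* It suffices to treat one $k$ with arbitrarily small failure probability. Fix $\varepsilon'<1/2$ and let $N'=\lceil(1-\varepsilon')N\rceil$. By Lemma 3, with probability at least $1-\varepsilon'$ the degree of $k$ in $\mathcal M(N')$ is at least $c_1\sqrt N$. Condition on such an $\mathcal M(N')$.

Scan the nodes $j>N'$ in order, stopping if $\lceil\sqrt N\rceil$ of them have been marked. Mark $j$ if its first edge goes to $k$ and each of its other edges goes to a node of $(n,N']$ that is not adjacent to a previously marked node. For large $N$ there are always at least $N/4$ such targets, each of multigraph degree at least $\eta$. By (1), $j$ is marked with conditional probability at least $8^{1-\eta}c_1/(2\eta\sqrt N)$. Comparison with a binomial variable shows that w.h.p. at least $D_0=\lfloor c_2\sqrt N\rfloor$ nodes are marked, for some $c_2>0$. Keep the first $D_0$.

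A marked node has degree $\eta$ until it receives an edge from a later node. The conditional probability that this ever happens is at most

$$\eta\varepsilon'N\cdot\frac{\eta}{2\eta N'}\le\eta\varepsilon'.$$

By Markov's inequality, except with probability $2\eta\varepsilon'$, at most $D_0/2$ kept nodes receive such an edge. The sets $\mathcal B_j$ of the other kept nodes have the required properties. Finally, each of these nodes is latent independently with probability $(1-\xi)N^{-\beta}$. As $\beta<1/2$, w.h.p. at least $cD_N$ of them are latent. ∎

For even $n<N$, let $\mathcal H$ be the subgraph induced on $\mathcal S\cap[n]$. Define the side information

$$W=(\mathcal S,\mathsf d,\mathsf e,\mu_{\mathcal G}),\tag{23}$$

where $\mathsf d$ is the degree vector of $\mathcal M(n)$ and $\mathsf e$ lists all edges placed by the nodes $n+1,\dots,N$.

**Lemma 5 (The Initial Subgraph Cannot Be Guessed):** Under Assumption 2,

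$$\lim_{n\to\infty}\ \sup_{N>n}\ \sup_\varphi\ \mathbb P[\varphi(W)=\mathcal H]=0.$$

*Proof:* Let $c_3=\xi^2/64$. Let $\mathcal T$ be the event that $\mathcal M(n)$ has maximal degree at most $n^{2/3}$ and at least $c_3n$ nodes of $\mathcal S\cap(n/2,n]$ have an older neighbor in $\mathcal S$.

With probability tending to one, each half of $[n]$ contains at least $\xi n/4$ probed nodes. In that case, by (1), each node of the second half sends its first edge to a probed node of the first half with conditional probability at least $\xi/8$. Together with the $\sqrt n$ growth of the maximal degree, this gives $\mathbb P[\mathcal T]\to1$, uniformly in $N$.

If $j>n/2$ and all degrees in $\mathcal M(j-1)$ are at most $n^{2/3}$, then $j$ attaches to a prescribed older node with probability at most $\eta n^{2/3}/(\eta n)=n^{-1/3}$. Hence, for every fixed graph $\mathcal H_0$,

$$\mathbb P[\mathcal H=\mathcal H_0,\ \mathcal T\mid\mathcal S]\le n^{-c_3n/3}.$$

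The vector $\mathsf d$ is a composition of $2\eta n$, so it takes at most $4^{\eta n}$ values. Given $\mathsf d$, the list $\mathsf e$ is independent of $\mathcal M(n)$. Given $\mathsf e$, the maximal degree $\mu_{\mathcal G}$ lies in a set $\mathcal I(\mathsf e)$ of at most $n$ integers, since the edges inside $[n]$ add less than $n$ to any degree. Therefore

$$\begin{aligned}\mathbb P[\varphi(W)=\mathcal H,\mathcal T\mid\mathcal S]&\le\sum_{\mathsf d}\sum_{\mathsf e}\mathbb P[\mathsf e\mid\mathsf d]\sum_{u\in\mathcal I(\mathsf e)}\mathbb P[\mathcal H=\varphi(\mathcal S,\mathsf d,\mathsf e,u),\mathcal T\mid\mathcal S]\\&\le4^{\eta n}\,n^{1-c_3n/3},\end{aligned}$$

which vanishes as $n\to\infty$. ∎

## APPENDIX C: PROOF OF LEMMA 1

Let $x$ have density $f$, and set $\Psi(t)=\mathbb E\psi_w(x+t)$. Then $\Psi(0)=0$ by symmetry, and $\Psi'(t)=\mathbb P[|x+t|>b-w]$. Since $|\psi_w(x+t)|\le w+|t|$, (6) gives

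$$\Psi'(t)\le C(w+|t|)^\alpha,\qquad\mathbb E|\psi_w(x+t)|^p\le C(w+|t|)^{p+\alpha}.\tag{24}$$

We also have

$$|\Psi'(t)-\pi_w|\le Cw^\alpha\Big(\frac{|t|}w+\frac{t^2}{w^2}\Big).\tag{25}$$

For $|t|\le w/2$, this holds because $f\le Cw^{\alpha-1}$ at distances between $w/2$ and $3w/2$ from the endpoints. For $|t|>w/2$, it follows from (24) and $\alpha<2$.

*Bias.* Let $Z_i=\Delta^\top y_i$. By (10), $\pi_w\mathbb E\widehat\Delta_{k\ell}=\mathbb E[\Psi(Z_0)z_{\ell,0}]$. Expand $Z_0=\sum_\nu u_\nu x_\nu$ and $z_{\ell,0}=\sum_\nu v_\nu x_\nu$ over the indices $\nu=(j,-s)$, where

$$u_\nu=[A^s\Delta]_j,\qquad v_\nu=[A^s]_{j\ell}-\mathbb I(s\ge2)[A^{s-2}]_{j\ell}.$$

Both series converge absolutely, and $\sum_\nu u_\nu v_\nu=\Delta_\ell$ by (9).

The zero-bias identity [18] states that $\mathbb E[xF(x)]=\mathbb EF'(x^*)$ for continuously differentiable $F$, where $x^*\in[-b,b]$ has density $t\mapsto\mathbb E[x\,\mathbb I(x>t)]$. Applying it to each $x_\nu$ gives

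$$\mathbb E[\Psi(Z_0)z_{\ell,0}]=\sum_\nu u_\nu v_\nu\,\mathbb E\Psi'(Z^\nu),$$

where $Z^\nu$ is $Z_0$ with $x_\nu$ replaced by an independent copy of $x^*$. We have $\|Z^\nu\|_2\le C|\Delta|\le Cw$. Thus (6) and (25) yield

$$\big|\mathbb E\widehat\Delta_{k\ell}-\Delta_\ell\big|\le C\frac{|\Delta|}w\sum_\nu|u_\nu v_\nu|\le C\frac{|\Delta|}w\cdot2\sum_j|\Delta_j|\,[R_0]_{j\ell},\tag{26}$$

where the last step uses the nonnegativity and symmetry of $A$.

The terms with $j\ne k$ sum to at most $\bar a/(1-\rho^2)$. For $j=k$, note that $[A^{s+1}]_{k\ell}\le\rho[A^s]_{k\ell}+\rho^sa$. As $k\ne\ell$, induction gives $[A^s]_{k\ell}\le s\rho^{s-1}a$, whence $[R_0]_{k\ell}\le Ca$. Since $|\Delta_k|\le b$, the first bound in (12) follows.

*Fluctuations.* Write the $i$-th summand of (11) as $\zeta_i+F_{i-1}$, where $F_i=\Psi(Z_i)z_{\ell,i}$. The $\zeta_i$ are martingale differences. By (24) and $|z_{\ell,i}|\le2B$,

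$$\mathbb E[|\zeta_i|^p\mid\mathcal F_{i-1}]\le C_p(w+|Z_{i-1}|)^{p+\alpha}.$$

By (20), every fixed $L^p$ norm of $Z_i$ is $O(w)$. So (22) and $mw^\alpha\ge1$ give

$$\Big\|\sum_{i=1}^m\zeta_i\Big\|_p\le C_p\,w\big[(mw^\alpha)^{1/2}+(mw^\alpha)^{1/p}\big]\le C_p\sqrt m\,w^{1+\alpha/2}.$$

Furthermore, (24) implies

$$|F_0-F_0^{(s)}|\le C\big(w+|Z_0|+|Z_0^{(s)}|\big)^\alpha\big(|Z_0-Z_0^{(s)}|+\rho^s|Z_0|\big).$$

By (20) and Hölder's inequality, the right side has $L^p$ norm at most $C_p\rho^sw^{1+\alpha}$. Hence, by (21), the centered sum of the $F_i$ has norm at most $C_p\sqrt m\,w^{1+\alpha}$. Adding the two bounds and dividing by $m\pi_w$ completes the proof. ∎

## APPENDIX D: PROOF OF THEOREM 1

By (3) and Lemma 3, for a large constant $\Gamma$ the event

$$\Gamma^{-1}\le\sqrt N\,a\le\Gamma,\qquad\sum_kd_k^3\le\Gamma N^{3/2}\tag{27}$$

has probability as close to one as desired. Fix a graph satisfying (27) and a probed set. Constants may now depend on $\Gamma$. By Lemma 2, we treat the two blocks as independent.

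By (9) and (21), $\|\hat a_{kk}-a_{kk}\|_p\le C_pN^{-1/4-\alpha/8}$. Markov's inequality with $p>16/\alpha$ shows that w.h.p.

$$\max_{k\in\mathcal S}|\hat a_{kk}-a_{kk}|\le N^{-1/4-\alpha/16}.\tag{28}$$

Condition on a first block satisfying (28), and let $s_k=\max\{ad_k,N^{-\alpha/8}\}\le1$. Since $\alpha/8<1/4$, we have $s_k/2\le\hat s_k\le2s_k$ for large $N$. The predictor $\hat a_{kk}e_k$ has $\Delta_j=a_{kj}$ for $j\ne k$, and

$$|\Delta|^2\le a^2d_k+N^{-1/2-\alpha/8}\le(\Gamma+1)\frac{s_k}{\sqrt N}\le C\,\frac{w_k^2}\omega.$$

Also, $\max_kw_k\to0$ and $mw_k^\alpha\ge N^{1/2-\alpha^2/16}\ge1$. Thus Lemma 1 applies with $\bar a=a$, and gives

$$\sqrt N\,|\mathbb E\hat a_{k\ell}-a_{k\ell}|\le C\omega^{-1/2},\qquad\sqrt N\,\|\hat a_{k\ell}-\mathbb E\hat a_{k\ell}\|_p\le C_p\,\omega^{-\alpha/4}s_k^{(2-\alpha)/4}.\tag{29}$$

The choice of endpoint in (14) ensures $s_k\le4s_\ell$, so $s_k\le2\sqrt{s_ks_\ell}$. Take $p=64/(\alpha(2-\alpha))$. A union bound over the probed pairs gives

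$$\mathbb P\Big[\sqrt N\max_{k\ne\ell}|\hat a_{k\ell}-\mathbb E\hat a_{k\ell}|>\tfrac12\omega^{-\alpha/8}\Big]\le C\omega^{-p\alpha/8}\Big(\sum_ks_k^{8/\alpha}\Big)^2.\tag{30}$$

Since $8/\alpha>3$ and $ad_k\le1$, (27) implies

$$\sum_ks_k^{8/\alpha}\le1+\sum_k(ad_k)^3\le1+\Gamma^4.$$

So (30) vanishes, and with the bias bound in (29) we obtain $\sqrt N\|\widehat A_{\mathcal S}-A_{\mathcal S}\|_{\text{max-off}}<\omega^{-\alpha/8}$ w.h.p. For large $N$ we have $\sqrt Na>2\omega^{-\alpha/8}$, and then every pair is classified correctly. Letting $\Gamma\to\infty$ and using (3) proves both claims in (16). ∎

## APPENDIX E: MASKING A ROW OF THE COMBINATION MATRIX

**Lemma 6 (Masking):** Let $A^0$ and $A^1=A^0+e_k\Delta^\top$ be nonnegative $N\times N$ matrices with row sums $\rho$, not necessarily symmetric. Suppose that $\sum_j|\Delta_j|\le La$, where $0<a\le\min\{1,b^2/16\}$. Let $P^0,P^1$ be the corresponding laws of the probed signals at times $1,\dots,T$, with $y_0=0$. Constants may depend on $L$.

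*i)* We have $d_{\rm TV}(P^0,P^1)\le C\sqrt{Ta^\alpha}$.

*ii)* Let $\mathcal J$ be a set of $D\ge1$ latent nodes, with $k\notin\mathcal J$, such that $a^0_{kj}=a$ and $\Delta_j=0$ for all $j\in\mathcal J$. Suppose that the sets $\mathcal B_j=\{j\}\cup\{\ell\ne k:a^0_{\ell j}>0\}$, $j\in\mathcal J$, are pairwise disjoint and have at most $L$ elements each. Then

$$d_{\rm TV}(P^0,P^1)\le C\sqrt{Ta^\alpha D^{\alpha/2-1}}+C(NT/a)^Ce^{-cD}.\tag{31}$$

*Proof:* From any state in $[-B,B]^N$, the two transition laws differ by a shift of size at most $LBa$ in coordinate $k$. By (19), their Hellinger affinity is at least $1-Ca^\alpha$. The affinity of the two path laws is then at least $1-CTa^\alpha$, which proves *i)*.

For *ii)* we interpolate between the matrices and represent the score as a divergence, a device familiar from Malliavin calculus [15]. The main task is to choose the vector field. Ours compensates for the change in row $k$ through the input of $k$ when that input is far from $\pm b$, and through the signals of $\mathcal J$ otherwise.

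*Step 1: Coordinates and cutoffs.* For $t\in[0,1]$, let $A^{(t)}=A^0+te_k\Delta^\top$. Stack inputs and signals into vectors indexed by $\nu\in[N]\times[T]$. Then $x=My$, where $(My)_i=y_i-A^{(t)}y_{i-1}$. The derivative of $M$ in $t$ acts as

$$(\dot My)_{\ell,i}=-\mathbb I(\ell=k)\,\Delta^\top y_{i-1}.$$

We regard $y=M^{-1}x$ as a function of $(t,x)$. Expectations refer to the law of $x$, which does not depend on $t$.

Put $w=a\sqrt D$. Since $aD\le\rho$, we have $w\le\sqrt a\le b/4$. Choose smooth functions with values in $[0,1]$ as follows:

- $\chi=1$ on $[-b/4,b/4]$, and $\chi=0$ outside $[-b/2,b/2]$.
- $\phi(x)=1$ for $|x|\ge b-w$, $\phi(x)=0$ for $|x|\le b-2w$, and $|\phi'|\le C/w$.
- $\kappa=0$ on $[0,1]$, and $\kappa=1$ on $[2,\infty)$.

For $j\in\mathcal J$ and $1\le i<T$, define

$$\chi_{j,i}=\chi(x_{j,i})\prod_{\ell\in\mathcal B_j}\chi(x_{\ell,i+1}),\qquad H_i=\sum_{j\in\mathcal J}\chi_{j,i}.$$

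For each $i$, the variables $\chi_{j,i}$ are independent, with means at least some constant $4c_0>0$. By Hoeffding's inequality, the open event $\mathcal E=\{H_i>2c_0D\text{ for all }i\}$ satisfies $\mathbb P[\mathcal E^c]\le Te^{-cD}$. Let $\Theta=\prod_i\kappa(H_i/(c_0D))$. This function of $x$ equals one on $\mathcal E$ and does not depend on $t$.

*Step 2: The vector field.* Where all $H_i$ are positive, define

$$v_{j,i}=-\frac{\Delta^\top y_i}{a}\,\phi(x_{k,i+1})\,\frac{\chi_{j,i}}{H_i},\qquad j\in\mathcal J,\ \ 1\le i<T.\tag{32}$$

Set all other entries of $v$ to zero, with the convention $v_{j,0}=0$, and let $u=Mv+\dot My$. The only entries of $u$ that can be nonzero are

$$u_{k,i+1}=-\big(1-\phi(x_{k,i+1})\big)\Delta^\top y_i,\qquad u_{\ell,i}=\mathbb I(\ell=j)\,v_{j,i}-a^0_{\ell j}v_{j,i-1}\quad(\ell\in\mathcal B_j).\tag{33}$$

Hence $u_{k,i}=0$ when $|x_{k,i}|\ge b-w$, and, for $\ell\ne k$, $u_{\ell,i}=0$ when $|x_{\ell,i}|\ge b/2$. The field $U=\Theta u$, extended by zero, is smooth and has the same vanishing properties.

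*Step 3: Integration by parts.* Define

$$\operatorname{div}U=\sum_\nu\big(\partial_\nu U_\nu-V'(x_\nu)U_\nu\big),\qquad\partial_\nu=\partial/\partial x_\nu.$$

Each $U_\nu$ vanishes near $x_\nu=\pm b$, so integration by parts produces no boundary terms. For every function $F$ that is continuously differentiable on the closed cube,

$$\mathbb E[F\operatorname{div}U]=-\mathbb E[U^\top\nabla_xF].\tag{34}$$

Now let $F$ be a smooth function of the probed signals, with $|F|\le1$. At fixed $x$,

$$\partial_ty=-M^{-1}\dot My=v-M^{-1}u.$$

The vector $v$ vanishes on the probed nodes, so $\partial_tF=-u^\top\nabla_xF$. By (34), $\frac d{dt}\mathbb E[\Theta F]=\mathbb E[F\operatorname{div}U]$. Integrating over $t$ and maximizing over $F$ gives

$$d_{\rm TV}(P^0,P^1)\le\mathbb P[\mathcal E^c]+\tfrac12\sup_t\|\operatorname{div}U\|_2.\tag{35}$$

To compute this norm, apply (34) with $F=\operatorname{div}U$, noting that

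$$\partial_{\nu'}\operatorname{div}U=\sum_\nu\big(\partial_\nu-V'(x_\nu)\big)\partial_{\nu'}U_\nu-V''(x_{\nu'})U_{\nu'}.$$

One more integration by parts yields

$$\mathbb E(\operatorname{div}U)^2=\mathbb E\Big[\sum_\nu V''(x_\nu)U_\nu^2+\operatorname{tr}\big((\partial U/\partial x)^2\big)\Big].\tag{36}$$

On the support of $\Theta$ we have $H_i\ge c_0D$. Also $w\ge a$, and the entries of $M^{-1}$ are at most one. The integrand in (36) is therefore bounded in modulus by $C(NT/a)^C$, and the contribution of $\mathcal E^c$ is covered by the last term of (31). It remains to bound the integrand on $\mathcal E$, where $U=u$.

*Step 4: The first term of (36).* Let $I_i=\mathbb I(|x_{k,i+1}|\ge b-2w)$, so that $\mathbb EI_i\le Cw^\alpha$. On $\mathcal E$ we have $|v_{j,i}|\le CI_i/D$. Since $V''$ is bounded on $[-b/2,b/2]$, the nodes other than $k$ contribute at most $CTw^\alpha/D$ in expectation. By (18) and (33), node $k$ contributes at most

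$$CTa^2\int_{|x|\le b-w}(b-|x|)^{\alpha-3}dx\le CTa^2w^{\alpha-2}=CT\frac{w^\alpha}D.$$

*Step 5: The trace term.* Let $Q=\partial v/\partial x$, so that $\partial u/\partial x=MQ+\dot MM^{-1}$. The matrix $\dot MM^{-1}$ is strictly triangular in time, so its square has zero trace. The cross term is

$$2\operatorname{tr}(MQ\dot MM^{-1})=2\operatorname{tr}(\dot MQ)=0,$$

because the rows of $Q$ vanish outside $\mathcal J\times[T]$, while $\Delta$ vanishes on $\mathcal J$. Finally, $QM=\partial v/\partial y$ also has zero rows outside $\mathcal J\times[T]$. Consequently,

$$\operatorname{tr}\big((\partial u/\partial x)^2\big)=\operatorname{tr}\big((QM)^2\big)\le\sum_{j,j'\in\mathcal J}\ \sum_{i,i'}\Big(\frac{\partial v_{j,i}}{\partial y_{j',i'}}\Big)^2.\tag{37}$$

Only derivatives with respect to the signals of $\mathcal J$ remain.

We differentiate the factors of (32) with respect to $y_{j',i'}$, using $x=My$. The factor $\Delta^\top y_i/a$ is bounded and has zero derivative. The derivative of $x_{k,i+1}$ is $-a\,\mathbb I(i'=i)$. Because the sets $\mathcal B_j$ are disjoint, the derivative of $\chi_{j,i}$ has modulus at most $C\,\mathbb I(j=j',|i-i'|\le1)$. That of $H_i$ therefore has modulus at most $C\,\mathbb I(|i-i'|\le1)$. On $\mathcal E$ we obtain

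$$\Big|\frac{\partial v_{j,i}}{\partial y_{j',i'}}\Big|\le CI_i\,\mathbb I(|i-i'|\le1)\Big(\frac a{wD}+\frac{\mathbb I(j=j')}D+\frac1{D^2}\Big).$$

Since $a^2/w^2=1/D$, the right side of (37) is at most $C\sum_iI_i/D$, whose expectation is at most $CTw^\alpha/D$.

Substituting Steps 4 and 5 into (36) and (35), and using $w^\alpha/D=a^\alpha D^{\alpha/2-1}$, proves (31). ∎

## APPENDIX F: PROOF OF THEOREM 2

Fix $\varepsilon>0$. By Lemma 5, choose an even $n$ such that no function of $W$ equals $\mathcal H$ with probability greater than $\varepsilon$. The same bound holds for randomized functions of $W$.

Let $\mathcal A$ be the event that $a\le\Gamma/\sqrt N$ and, if $\beta<1/2$, every $k\le n$ has a screen of size at least $cD_N$. This event is determined by $W$. By (3) and Lemma 4, we can choose $\Gamma$ and $c$ so that $\mathbb P[\mathcal A]\ge1-\varepsilon$ for large $N$.

Fix a value of $W$ in $\mathcal A$, and take any two graphs compatible with it. They have the same weight $a\ge\rho\lambda/N$, and their combination matrices differ only in the block $[n]\times[n]$. Transform one matrix into the other by replacing rows $1,\dots,n$ one at a time. Every intermediate matrix is nonnegative with row sums $\rho$, and the columns with index above $n$ never change.

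Each replacement thus satisfies the hypotheses of Lemma 6 with $L=\max\{2n,\eta\}$. We use part *ii)* when $\beta<1/2$, taking as $\mathcal J$ a screen for the node whose row is replaced, and part *i)* otherwise. With Lemma 2, the total variation distance between the two stationary probed records is at most

$$Cn\sqrt{\frac{T_N+K}{N^{\alpha/2}D_N^{1-\alpha/2}}}+o(1)=o(1),\tag{38}$$

uniformly over the value of $W$ and the two graphs.

For each value of $W$, choose one compatible reference graph. On $\mathcal A$, generate the data from the reference graph instead of the true one. By (38), this changes the success probability of any estimator by $o(1)$. After the replacement, the restriction of the estimate to $\mathcal S\cap[n]$ is a randomized function of $W$, and success requires it to equal $\mathcal H$. Hence

$$\limsup_{N\to\infty}\mathbb P\big[\widehat{\mathcal G}_{\mathcal S}=\mathcal G_{\mathcal S}\big]\le2\varepsilon.$$

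Since $\varepsilon$ is arbitrary, (17) follows. ∎

## APPENDIX G: ANALYSIS OF THE PEELING ESTIMATOR

*Proof of Theorem 3:* Since $9\delta<\epsilon$, all blocks fit in the record for large $N$, and by Lemma 2 we treat them as independent. By (3), w.h.p.

$$2/\log N\le\sqrt N\,a\le\log N.\tag{39}$$

In this case $\mu_{\mathcal G}\le\sqrt N\log N$. Given the graph, the number of latent neighbors of each node is binomial with mean at most $D_N\log N$. By the Chernoff bound, w.h.p. all these numbers are at most $N^\delta D_N$. Fix a graph and a probed set with these properties.

Consider one round, and condition on the earlier blocks, assuming that all earlier declarations were correct. Then $\mathcal K_k$ is the true set of resolved neighbors of $k$. There are at most $N^3$ pairs $(k,\theta)$ to examine, and they are fixed by the conditioning. Each has $|\Delta_j|\le\bar a$ for $j\ne k$, and $\Delta_\ell=ag_{k\ell}$ for $\ell\in\mathcal U\setminus\{k\}$. We show that the following three statements hold w.h.p.

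*a) Every candidate with $|\Delta|>4\sigma$ is rejected.* Given $\mathcal F_{i-2}$, the variable $\Delta^\top y_{i-1}$ is a constant plus $\Delta^\top x_{i-1}$. The latter is symmetric, with variance $|\Delta|^2$ and fourth moment at most $C|\Delta|^4$. By symmetry and the Paley-Zygmund inequality, $|\Delta^\top y_{i-1}|>2\sigma$ with conditional probability at least $c$.

Given this, with probability at least $c\sigma^\alpha$ the input $x_{k,i}$ lies within $\sigma$ of the endpoint of the same sign, and then $|r_{k,i}|>b+\sigma$. Using only even $i$, the acceptance probability is at most $(1-c\sigma^\alpha)^{\lfloor m/2\rfloor}$. Since $m\sigma^\alpha\ge N^{9\delta}$, a union bound proves *a)*.

*b) Every candidate with $|\Delta|\le4\sigma$ leads to correct declarations.* Lemma 1 applies, because $4\sigma\le w\le N^{3\delta-1/4}\to0$ and $mw^\alpha\ge1$. The bias is at most $CN^{-1/2-\delta}\log N$. By (8) and (15),

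$$w^{1-\alpha/2}/\sqrt m\le N^{-1/2-3\delta/2}.$$

Take $p>4/\delta$ and a union bound over at most $N^4$ triples $(k,\theta,\ell)$. Then w.h.p. all errors $|\widehat\Delta_{k\ell}-\Delta_\ell|$ are at most $N^{-1/2-\delta/2}$. By (39), all the threshold decisions are correct.

*c) Every $k\in\mathcal U$ with at most $N^\delta$ neighbors in $\mathcal U$ has an accepted candidate.* For $(a',d')=(a,d_k)$, the vector $\Delta$ equals $a$ on the latent and unresolved neighbors of $k$, and zero elsewhere. Thus

$$|\Delta|\le\bar a\sqrt{2N^\delta D_N}\le N^{-\delta}\sigma.$$

By (20) with large $p$, w.h.p. $|\Delta^\top y_{i-1}|\le\sigma$ for all such $k$ and all $i\in[m]$. These candidates are then accepted.

By *a)* and *b)*, the round makes no wrong declaration. The set $\mathcal U$ spans at most $\eta|\mathcal U|$ edges, so by *c)* at most $2\eta N^{-\delta}|\mathcal U|$ nodes remain unresolved. After $\lceil2/\delta\rceil$ rounds, none remains when $N$ is large. The number of rounds is fixed, so the total failure probability vanishes. ∎

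*Proof of Corollary 1:* Statements *a)* and *b)* require only (39). The argument for *c)* applies to every probed node of degree at most $N^\delta D_N$, whatever the probed set. Hence w.h.p. the only errors after one round are missed edges between nodes of degree greater than $N^\delta D_N$.

Lemma 3 gives $\mathbb E\,d_k^2\le CN/k$. The expected number of such nodes is therefore at most

$$\frac{CN\log N}{N^{2\delta}D_N^2}=CN^{2\beta-2\delta}\log N.$$

They span at most $\eta$ times as many edges, and Markov's inequality completes the proof. ∎
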